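\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{\bf Mean Lipschitz stability of split feasibility\\ and split equality problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.}
Huong, Xu and Yen described when the solution maps of split feasibility and split equality problems are Lipschitz-like with respect to the matrices. We ask how large the Lipschitz modulus is on average. The usual estimates involve the reciprocal of the distance to ill-posedness, whose mean is in general infinite. We prove that the modulus itself has finite mean. For arbitrary closed convex sets and an $m\times n$ matrix with independent entries of density at most $1/\sigma$, the largest modulus over the solutions of norm at most $R$ has expectation at most $110\,mnR/\sigma$. For bounded problems, the solution set is globally Lipschitz in the mean, without any constraint qualification. Matrix perturbation is a borderline case: no moment above the first need be finite, and noise in a right-hand side alone can leave the mean infinite. When both the matrix and the right-hand side are random, we obtain a tail bound of order $t^{-2}$ that is optimal up to an absolute factor. For Gaussian data, this order is exact for every nontrivial bounded problem.
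\end{quote}

\section{Introduction}

Consider nonempty closed convex sets $C\subset\R^n$ and $Q\subset\R^m$. Given $A\in\R^{m\times n}$, the \emph{split feasibility problem} (SFP) of Censor and Elfving~\cite{CE} asks for a point of
\[
S_1(A):=\{x\in C: Ax\in Q\}.
\]
It is a standard model in image reconstruction and in radiation therapy planning. Given $A\in\R^{l\times n}$ and $B\in\R^{l\times m}$, the \emph{split equality problem} (SEP) of Moudafi~\cite{Mou} asks for a point of
\[
S(A,B):=\{(x,y)\in C\times Q: Ax=By\}.
\]

Most work on these problems concerns algorithms. The dependence of the solutions on the matrices was taken up by Huong, Xu and Yen~\cite{HXY}. They found a normal cone condition that is sufficient for the Lipschitz-likeness of $S_1$ and $S$, and necessary at nonzero solutions. They later treated nonhomogeneous and nonconvex problems~\cite{HXY2}, and Uderzo~\cite{U} studied general parameterizations of the data. Such results tell us when the Lipschitz modulus is finite. It can still be arbitrarily large near a matrix at which the condition fails. Since measured matrices carry noise, two questions arise.
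\begin{itemize}
\item[(i)] \emph{Does the Lipschitz modulus have finite mean under a random perturbation of the matrix, whatever $C$ and $Q$ are?}
\item[(ii)] \emph{For bounded $C$, is the expected Hausdorff distance between $S_1(A)$ and $S_1(A+M)$ at most a constant times the norm of $M$?}
\end{itemize}
We have not found these questions in the literature, and two lines of earlier work suggest negative answers.

First, sensitivity estimates in the tradition of Robinson~\cite{Rob} and Renegar~\cite{Ren} involve the reciprocal of a distance to ill-posedness. Tail bounds of order $t^{-1}$ for the corresponding condition numbers were proved by Dunagan, Spielman and Teng~\cite{DST} for perturbed linear programs (up to logarithms), and by Amelunxen and B\"urgisser~\cite{AB} for Gaussian conic problems. They control the mean of the logarithm. The mean of Renegar's condition number is in general infinite, which led Amelunxen and Lotz~\cite{AL} to discard a small set of inputs before averaging.

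Second, convexity alone does not make a Lipschitz modulus integrable. Bolte, Daniilidis, Ley and Mazet~\cite{BDLM} constructed a convex function on the plane whose sublevel sets form a curve of infinite Hausdorff length near the minimum. The positive results of Daniilidis and Drusvyatskiy~\cite{DD} concern one-parameter families that are definable in an o-minimal structure.

We show that both questions have affirmative answers. To see the role of the matrix, consider also the nonhomogeneous constraint $Ax+b\in Q$. The behavior of the modulus depends on which data are random.
\begin{itemize}
\item[(a)] If only $b$ is random, the mean can be infinite (Example~\ref{ex:rhs}, adapted from~\cite{BDLM}).
\item[(b)] If only $A$ is random, which is the perturbation model of~\cite{HXY}, the mean is bounded uniformly in $C$ and $Q$. No stronger integrability holds in general (Theorem~\ref{thm:main} and Example~\ref{ex:orlicz}).
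\item[(c)] If both are random, the tail is $O(t^{-2})$. For Gaussian data the exponent $2$ is exact for every nontrivial bounded problem, whether the sets are smooth, polyhedral or neither (Theorem~\ref{thm:affine}).
\end{itemize}

The proof of (b) splits the motion of a solution into a change of direction and a change of length. A fast change of direction requires a coincidence between two entries in one row, which gives a tail of order $t^{-2}$. The length is a single real quantity, and its extreme values have bounded variation in one entry. Conditioning on the remaining entries is a familiar device of smoothed analysis~\cite{DST}. The two-entry estimate is a quantitative relative of the theorem of Ewald, Larman and Rogers~\cite{ELR} that few directions are parallel to segments in the boundary of a convex body.

Section~\ref{sec:pre} collects the tools. Sections~\ref{sec:sfp}, \ref{sec:non} and~\ref{sec:sep} treat (SFP), its nonhomogeneous version and (SEP). Section~\ref{sec:con} concludes.

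Throughout, $\|x\|:=\max_j|x_j|$, and $\B$ is the closed unit ball of this norm. The sum of the absolute values of the entries of a vector or matrix is denoted by $\|\cdot\|_1$. Solutions are measured in $\|\cdot\|$ and data in $\|\cdot\|_1$. Passing to Euclidean norms changes our bounds by polynomial factors in the dimensions. We write $e_i$ for the coordinate vectors and $E_{ij}$ for the matrix units.

\section{Preliminaries}\label{sec:pre}

Let $\Phi$ be a set-valued map with closed graph between finite-dimensional spaces, and let $\bar x\in\Phi(\bar p)$. The \emph{Lipschitz modulus} $\lip\Phi(\bar p,\bar x)$ is the infimum of the numbers $L\ge0$ for which there are neighborhoods $U$ of $\bar p$ and $V$ of $\bar x$ with
\begin{equation}\label{aubin}
\Phi(p')\cap V\subset\Phi(p)+L\|p'-p\|_1\B\qquad\text{for all }p,p'\in U.
\end{equation}
The map is \emph{Lipschitz-like} at $(\bar p,\bar x)$ if the modulus is finite. All our lower estimates come from the immediate inequality
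\begin{equation}\label{lower}
\lip\Phi(\bar p,\bar x)\ge\limsup_{p\to\bar p}\frac{\dist(\bar x,\Phi(p))}{\|p-\bar p\|_1}.
\end{equation}
For $R>0$ we study the worst modulus over the solutions in $R\B$,
\[
\ell_R(\Phi;p):=\sup\{\lip\Phi(p,x): x\in\Phi(p)\cap R\B\},
\]
with the value $0$ if there is no such solution. The modulus is upper semicontinuous on the graph, so $\ell_R(\Phi;\cdot)$ is upper semicontinuous. The auxiliary functions below are built from suprema of continuous functions over sections of closed sets. They are Borel, because the strict superlevel sets of such a supremum are projections of $\sigma$-compact sets.

For closed subsets of $R\B$, let $d_H$ be the Hausdorff distance. We place the empty set at distance $2R$ from every nonempty set.

A random matrix is called \emph{$\sigma$-spread} if its entries are independent and have densities bounded by $1/\sigma$. Examples are independent Gaussian entries with arbitrary means and standard deviation $\sigma$, and the uniform distribution on any coordinate cube of side $\sigma$. Adding a fixed matrix or changing the signs of some entries preserves this property.

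We write $N(x;C)$ for the normal cone of convex analysis.

\begin{theorem}[{See \cite[Theorem~4.1]{HXY}}]\label{thm:hxy}
Let $x\in S_1(A)$. If
\begin{equation}\label{cq}
(A^{\rm T})^{-1}(-N(x;C))\cap N(Ax;Q)=\{0\},
\end{equation}
then $S_1$ is Lipschitz-like at $(A,x)$. The converse holds if $x\ne0$.
\end{theorem}

Under \eqref{cq}, one also has \cite[Theorem~6.14]{RW}
\begin{equation}\label{normal}
N(x;S_1(A))=N(x;C)+A^{\rm T}N(Ax;Q).
\end{equation}

Let $x\in S_1(A)$, $u\in N(x;C)$ and $v\in N(Ax;Q)$. Adding the inequalities $\langle u,x'-x\rangle\le0$ and $\langle v,A'x'-Ax\rangle\le0$ gives
\begin{equation}\label{basic}
\langle v,(A'-A)x'\rangle\le\langle u+A^{\rm T}v,\,x-x'\rangle\qquad\text{for all }A'\text{ and all }x'\in S_1(A').
\end{equation}
Call such a pair $(u,v)$ \emph{admissible} at $(A,x)$ if $\|u+A^{\rm T}v\|_1\le1$. Let $\kappa(A,x)$ be the supremum of $\|v\|$ over the admissible pairs. The next estimate is an instance of Mordukhovich's criterion \cite[Theorem~9.40]{RW}. We include a proof because our norms are not Euclidean.

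\begin{lemma}\label{lem:kappa}
If $x\in S_1(A)$ satisfies \eqref{cq}, then $\kappa(A,x)<\infty$ and $\lip S_1(A,x)\le\|x\|\,\kappa(A,x)$.
\end{lemma}

\begin{proof}
Let $(u_k,v_k)$ be admissible at points of the graph converging to $(A,x)$. If $(v_k)$ were unbounded, dividing by $\|v_k\|$ and passing to a limit would contradict \eqref{cq}. So the pairs are bounded, and their cluster points are admissible at $(A,x)$. Hence $\kappa$ is finite and upper semicontinuous at $(A,x)$. Since $\kappa=\infty$ wherever \eqref{cq} fails, \eqref{cq} holds at all nearby points of the graph.

Fix $\kappa'>\kappa(A,x)$. Take $A',A''$ near $A$ and $x''\in S_1(A'')$ near $x$. By Theorem~\ref{thm:hxy}, a point $x'$ of $S_1(A')$ nearest to $x''$ exists and is near $x$. There is $w\in N(x';S_1(A'))$ with $\|w\|_1\le1$ and $\langle w,x''-x'\rangle=\|x''-x'\|$. By \eqref{normal}, $w=u+(A')^{\rm T}v$ for a pair admissible at $(A',x')$, so $\|v\|\le\kappa'$. Now \eqref{basic} at $(A',x')$ gives
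\[
\|x''-x'\|\le-\langle v,(A''-A')x''\rangle\le\kappa'\|x''\|\,\|A''-A'\|_1.\qedhere
\]
\end{proof}

\section{Split Feasibility Problems}\label{sec:sfp}

In this section $C$ and $Q$ are fixed and $A$ is random. Our main result answers questions (i) and (ii).

\begin{theorem}\label{thm:main}
Let $C\subset\R^n$ and $Q\subset\R^m$ be nonempty closed convex sets, let $A$ be a $\sigma$-spread $m\times n$ matrix, and let $R>0$. Then
\begin{equation}\label{mean}
\E\,\ell_R(S_1;A)\le\frac{110\,mnR}{\sigma}.
\end{equation}
If $C\subset R\B$, then for every fixed $M\in\R^{m\times n}$,
\begin{equation}\label{meanlip}
\E\,d_H\big(S_1(A),S_1(A+M)\big)\le\frac{118\,mnR}{\sigma}\,\|M\|_1.
\end{equation}
\end{theorem}

\begin{remark}
Taking $A$ uniform on a cube shows that $\ell_R(S_1;\cdot)$ is locally Lebesgue integrable. For the same distribution, \eqref{meanlip} says that $S_1$ has locally bounded variation in the sense of difference quotients. This estimate includes the jumps of $S_1$, in particular the loss of solvability.
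\end{remark}

The following example shows that integrability is the most that can be asserted.

\begin{example}\label{ex:orlicz}
Let $\phi:(0,1)\to(0,\infty)$ be any nonincreasing function with integral $1$. Then $f(\alpha):=\int_0^\alpha\phi$ is a concave increasing bijection of $[0,1]$. Its inverse $g$ is convex and increasing, so $s\mapsto sg(s)$ is convex. Put
\[
C=\{x\in\R^2: 0\le x_1\le1,\ x_1g(x_1)\le x_2\le1\},\qquad Q=(-\infty,0].
\]
Let $A=(-\alpha,\ \beta)$, with $(\alpha,\beta)$ uniform on $(0,1)\times(1,2)$. The largest value of $x_1$ on $S_1(A)$ is $f(\alpha/\beta)$. Decreasing $\alpha$ by a small $\tau$ lowers it by at least $\tau\phi(\alpha)/2$. By \eqref{lower},
\[
\ell_1(S_1;A)\ge\phi(\alpha)/2 .
\]

Now let $\Psi\ge0$ be any nondecreasing function with $\Psi(t)/t\to\infty$. Choose $1\le t_1<t_2<\cdots$ with $\Psi(t_k/2)\ge2^kt_k$. Let $\phi=t_k$ on consecutive intervals of lengths $2^{-k-1}/t_k$ that accumulate at $0$. On the rest of $(0,1)$, let $\phi$ be the constant in $(0,1]$ that makes the integral $1$. Then $\E\,\Psi(\ell_1(S_1;A))=\infty$.
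\end{example}

The proof of Theorem~\ref{thm:main} rests on three lemmas. The first removes the ill-posed matrices, the second controls the direction of a solution, and the third controls its length.

Let $K$ be the closed convex cone generated by $C\times Q$. Define the closed sets
\begin{align*}
\mathcal P&:=\{A: (x,Ax)\in K\text{ for some }x\ne0\},\\
\mathcal D&:=\{A: \text{there is }v\ne0\text{ with }\langle v,y-Ax\rangle\le0\text{ for all }(x,y)\in K\},
\end{align*}
and put $\Sigma:=\mathcal P\cap\mathcal D$. For cones $C$ and $Q$, this is the set of ill-posed inputs studied in~\cite{AL14}.

\begin{lemma}\label{lem:sigma}
\begin{itemize}
\item[\rm(a)] If $A\notin\mathcal P$, then $S_1$ is constant near $A$.
\item[\rm(b)] One has $A\notin\mathcal D$ if and only if $0\in\inte(Q-AC)$. In that case $S_1(A)\neq\emptyset$, and \eqref{cq} holds at every solution.
\item[\rm(c)] The set $\Sigma$ is Lebesgue null. For each $(i,j)$, almost every line parallel to $E_{ij}$ meets $\Sigma$ in at most four points.
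\item[\rm(d)] If $C\subset R\B$ and the segment $[A,A+M]$ misses $\Sigma$, then
\[
d_H\big(S_1(A),S_1(A+M)\big)\le\|M\|_1\int_0^1\ell_R(S_1;A+\tau M)\,d\tau .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Outside the closed set $\mathcal P$, the only possible solution is $0$. Whether $0$ is a solution does not depend on the matrix.

(b) The equivalence is the separation theorem, and $0\in Q-AC$ means that $S_1(A)\ne\emptyset$. If $v\ne0$ violates \eqref{cq} at $\bar x$, then
\[
\langle v,y-Ax\rangle=\langle v,y-A\bar x\rangle+\langle-A^{\rm T}v,x-\bar x\rangle\le0
\]
on $C\times Q$. The left-hand side is then nonpositive on $K$, so $A\in\mathcal D$.

(c) Given $i,j$ and $\zeta,\zeta'\in\{\pm1\}$, consider the matrices in $\Sigma$ whose witnesses $x$ and $v$ can be chosen with $x_j=\zeta$ and $v_i=\zeta'$. These finitely many $\sigma$-compact sets cover $\Sigma$. Suppose that $A$ and $A+\tau E_{ij}$ lie in the same one. Testing the vector $v$ of the first matrix on the point of $K$ supplied by the second gives $\tau\zeta\zeta'\le0$. Exchanging the roles gives $-\tau\zeta\zeta'\le0$. Hence $\tau=0$, and $\Sigma$ is null by Fubini's theorem.

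On a line $A+\tau E_{ij}$, the conditions $x_j=\zeta$ and $(x,Ax+\tau\zeta e_i)\in K$ are convex in $(x,\tau)$. So they define an interval of values of $\tau$. A witness with $x_j=0$ serves for all $\tau$. Thus $\mathcal P$ meets the line in at most two intervals. The same argument, with $v_i$ in place of $x_j$, applies to $\mathcal D$. Hence $\Sigma$ meets the line in at most four intervals, and for almost every line they have length zero.

(d) We claim that, near any $A'\notin\Sigma$, the map $S_1$ is Lipschitz for $d_H$ with any constant $L>\ell_R(S_1;A')$, and that $\ell_R(S_1;A')$ is finite. This is clear if $A'\notin\mathcal P$. If $A'\notin\mathcal D$, finiteness follows from (b), Theorem~\ref{thm:hxy} and compactness. Cover $S_1(A')$ by finitely many open sets $V$ for which \eqref{aubin} holds with the constant $L$. For all matrices near $A'$, the solution set is nonempty and lies in the union of these sets. This proves the claim.

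Consequently $\tau\mapsto d_H(S_1(A),S_1(A+\tau M))$ is Lipschitz on $[0,1]$, and its derivative is at most $\|M\|_1\ell_R(S_1;A+\tau M)$ almost everywhere.
\end{proof}

For the next two lemmas, fix a row $i$, a column $j$, a sign $\varepsilon\in\{\pm1\}$, and a compact set $X\subset C$ on which $x_j\ne0$. Put
\[
A_\tau:=A+\varepsilon\tau E_{ij},\qquad S_X(A):=S_1(A)\cap X,\qquad
\delta(A):=\sup\{\tau\in\R: S_X(A_\tau)\ne\emptyset\}.
\]
Since $\delta(A_\tau)=\delta(A)-\tau$, a $\sigma$-spread matrix satisfies $\delta(A)\ne0$ almost surely. For $k\ne j$ and $0<\delta(A)<\infty$, let
\[
\omega_k(A):=\frac{1}{\delta(A)}\,\diam\Big\{\frac{x_k}{x_j}: x\in S_X(A_\tau)\text{ for some }\tau\ge0\Big\}.
\]
In all other cases let $\omega_k(A):=0$.

\begin{lemma}\label{lem:cap}
Suppose that the ratios $x_k/x_j$, $x\in X$, lie in an interval of length $d$. If $A$ is $\sigma$-spread, then
\[
\PP(\omega_k(A)>t)\le\frac{8d}{\sigma^2t^2}\qquad\text{for all }t>0.
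\]
\end{lemma}

\begin{proof}
Condition on all entries except $a_{ik}$ and $a_{ij}$, and let $A^0$ be $A$ with these two entries replaced by zero. Put $\alpha=\varepsilon a_{ik}$, $\beta=\varepsilon a_{ij}$ and
\[
Z:=\{(x_k/x_j,\,y): x\in X,\ y\in\R,\ A^0x+\varepsilon yx_je_i\in Q\}\subset\R^2 .
\]
A number $s$ equals $x_k/x_j$ for some $x\in S_X(A_\tau)$ exactly when $(s,\alpha s+\beta+\tau)\in Z$. Therefore
\[
\delta=h(\alpha)-\beta,\qquad\text{where}\quad h(\alpha):=\sup_{(s,y)\in Z}(y-\alpha s).
\]
If $h$ is infinite somewhere, it is infinite everywhere, and $\omega_k=0$. Otherwise $h$ is a finite convex function whose slopes lie in an interval of length $d$.

Let $\lambda=4/t$ and $\Delta(\alpha):=h(\alpha+\lambda)+h(\alpha-\lambda)-2h(\alpha)$. Then $\Delta(\alpha)=\int(\lambda-|\alpha-c|)_+\,dh'(c)$, so
\[
\int_\R\Delta(\alpha)\,d\alpha\le\lambda^2d .
\]
If $\omega_k>t$, there are $(s,y),(s',y')\in Z$ with $y-\alpha s\ge\beta$, $y'-\alpha s'\ge\beta$ and $s'-s>t\delta$. Then $h(\alpha+\lambda)\ge\beta-\lambda s$ and $h(\alpha-\lambda)\ge\beta+\lambda s'$. It follows that $\Delta(\alpha)>\lambda t\delta-2\delta=2\delta$, that is,
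\[
h(\alpha)-\tfrac12\Delta(\alpha)<\beta<h(\alpha).
\]
This region has area at most $\lambda^2d/2=8d/t^2$, and the density of $(\alpha,\beta)$ is at most $\sigma^{-2}$.
\end{proof}

Now take $r>0$ and $\zeta\in\{\pm1\}$, and specialize to the compact convex set
\begin{equation}\label{piece}
X=\{x\in C: r\le\zeta x_j\le2r,\ |x_k|\le\zeta x_j\text{ for all }k\}.
\end{equation}
On $X$ we have $\|x\|=\zeta x_j$, and $q(x):=r/\|x\|$ takes values in $[1/2,1]$. When $S_X(A)\ne\emptyset$, let $q_-(A)$ and $q_+(A)$ be the minimum and the maximum of $q$ on $S_X(A)$. If also $0<\delta=\delta(A)<\infty$, put
\[
\rho(A):=\frac{|q_-(A_{\delta/2})-q_-(A)|+|q_+(A_{\delta/2})-q_+(A)|}{\delta}.
\]
In all other cases put $\rho(A):=0$.

\begin{lemma}\label{lem:radial}
For every $A$, the set $\{(\tau,q(x)):\tau\in\R,\ x\in S_X(A_\tau)\}$ is convex. In particular, $\rho$ is well defined. If $A$ is $\sigma$-spread, then $\E\rho(A)\le(2\ln2)/\sigma$.
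\end{lemma}

\begin{proof}
Let $x\in S_X(A_\tau)$, $x'\in S_X(A_{\tau'})$ and $\lambda\in[0,1]$. Put
\[
\tau''=\lambda\tau+(1-\lambda)\tau',\qquad q''=\lambda q(x)+(1-\lambda)q(x'),\qquad \mu=\lambda q(x)/q''\in[0,1],
\]
and $x''=\mu x+(1-\mu)x'\in X$. Since $q(x)x_j=q(x')x'_j=\zeta r$, we get $q(x'')=q''$ and $\tau''x''_j=\mu\tau x_j+(1-\mu)\tau'x'_j$. Hence
\[
A_{\tau''}x''=\mu A_\tau x+(1-\mu)A_{\tau'}x'\in Q,
\]
which proves convexity.

Condition on all entries except $a_{ij}$, and put $\beta=\varepsilon a_{ij}$. The values of $\beta$ with $S_X(A)\ne\emptyset$ form an interval $I$. We may assume that $\gamma:=\sup I$ is finite, since otherwise $\rho=0$. Then $\delta=\gamma-\beta$.

Let $f$ be $q_-$ or $q_+$, viewed as a function of $\beta$. It is convex or concave, with values in $[1/2,1]$. So it is locally Lipschitz on $\inte I$, and $\int_I|f'|\le1$. By Tonelli's theorem,
\[
\int_I\frac{|f(\frac{\beta+\gamma}{2})-f(\beta)|}{\gamma-\beta}\,d\beta
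\le\int_I|f'(c)|\int_{2c-\gamma}^{c}\frac{d\beta}{\gamma-\beta}\,dc\le\ln2 .
\]
Add the estimates for $q_-$ and $q_+$, and use the bound $1/\sigma$ on the density of $\beta$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.} We first bound the multipliers on one set of the form \eqref{piece}.

\smallskip
{\sc Claim 1.} \emph{Let $x\in S_X(A)$ and $\delta(A)\ne0$. If $(u,v)$ is admissible at $(A,x)$ and $\varepsilon\zeta v_i=\|v\|$, then}
\[
\|v\|\le4\rho(A)+2\max_{k\ne j}\omega_k(A).
\]

Here the maximum is $0$ if $n=1$. We may assume that $v\ne0$. By \eqref{basic},
\begin{equation}\label{move}
\tau\|v\|\,\|x'\|\le\|x-x'\|\qquad\text{for all }\tau\ge0\text{ and }x'\in S_X(A_\tau).
\end{equation}
Thus $\delta=\delta(A)$ is finite. It is positive because $x\in S_X(A)$ and $\delta\ne0$. By Lemma~\ref{lem:radial}, the values of $q$ on $S_X(A_{\delta/2})$ fill the interval $[q_-(A_{\delta/2}),q_+(A_{\delta/2})]$. So there is $x'\in S_X(A_{\delta/2})$ with $|q(x')-q(x)|\le\delta\rho(A)$.

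Put $z=x/\|x\|$ and $z'=x'/\|x'\|$. Since $z_k=\zeta x_k/x_j$, we have $\|z-z'\|\le\delta\max_k\omega_k(A)$. The identity $x-x'=(\|x\|-\|x'\|)z+\|x'\|(z-z')$ now gives
\[
\frac{\|x-x'\|}{\|x'\|}\le\Big|\frac{q(x')}{q(x)}-1\Big|+\|z-z'\|\le2\delta\rho(A)+\delta\max_k\omega_k(A).
\]
The claim follows from \eqref{move} with $\tau=\delta/2$.

\smallskip
{\sc Claim 2.} \emph{For each $r>0$ there is a random variable $Y_r\ge0$ with $\E Y_r\le55\,mn/\sigma$ such that, almost surely, $\kappa(A,x)\le Y_r$ for all $x\in S_1(A)$ with $r\le\|x\|\le2r$.}

\smallskip
There are $4mn$ choices of $(i,j,\varepsilon,\zeta)$. Let $\Theta_r$ be the sum of the corresponding variables $\rho$, and let $\Omega_r$ be the maximum of all the corresponding variables $\omega_k$. Every such $x$, together with any admissible pair, fits one of these choices. By Claim~1, $Y_r:=4\Theta_r+2\Omega_r$ dominates $\kappa$ as required.

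Lemma~\ref{lem:radial} gives $\E\Theta_r\le(8\ln2)mn/\sigma$. Lemma~\ref{lem:cap} with $d=2$ gives
\begin{equation}\label{Omega}
\PP(\Omega_r>t)\le\frac{64\,mn^2}{\sigma^2t^2}.
\end{equation}
Integrating the minimum of this bound and $1$, we get $\E\Omega_r\le16n\sqrt m/\sigma$. Since $32\ln2+32<55$, the claim follows.

\smallskip
(\emph{Mean of the modulus}) Almost surely $A\notin\Sigma$. If $A\notin\mathcal P$, then $\ell_R(S_1;A)=0$. Otherwise $A\notin\mathcal D$, and Lemma~\ref{lem:kappa} applies at every solution. In particular, the modulus at a zero solution is $0$. With $r_\nu=2^{-\nu}R$ we therefore have, almost surely,
\[
\ell_R(S_1;A)\le\sum_{\nu\ge1}2r_\nu Y_{r_\nu}.
\]
As $\sum_\nu2r_\nu=2R$, this proves \eqref{mean}.

\smallskip
(\emph{Mean Hausdorff distance}) Fixed translates of $A$ are $\sigma$-spread. By the triangle inequality, it is enough to treat $M=\tau E_{ij}$. By Lemma~\ref{lem:sigma}(c), the segment $[A,A+M]$ meets $\Sigma$ with probability at most $4|\tau|/\sigma$. Since $d_H\le2R$, this event contributes at most $8R|\tau|/\sigma$. By Lemma~\ref{lem:sigma}(d), Tonelli's theorem and \eqref{mean}, its complement contributes at most $110\,mnR|\tau|/\sigma$. This proves \eqref{meanlip}. \hfill$\Box$

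\begin{remark}
If $C$ and $Q$ are cones, then $q_-=1/2$ and $q_+=1$, so $\rho=0$. Moreover, $\kappa(A,x)$ is unchanged when $x$ is multiplied by a positive number. Hence $\ell_R(S_1;A)\le2R\,\Omega_1$ almost surely, and \eqref{Omega} gives
\[
\PP(\ell_R(S_1;A)>t)\le\frac{256\,mn^2R^2}{\sigma^2t^2}.
\]
This is the biconic setting in which Renegar's condition number can have infinite mean \cite[Section~1.3]{AL}. The modulus has finite moments of all orders below $2$.
\end{remark}

Convexity cannot be dropped from Theorem~\ref{thm:main}.

\begin{example}
Let $m=n=1$ and $C=\{1\}$, and let $Q\subset[0,1]$ be a closed nowhere dense set of positive measure. Every $A\in Q$ gives a solvable problem that is a limit of unsolvable ones. So $\ell_1(S_1;A)=\infty$ on a set of positive measure.
\end{example}

\section{Nonhomogeneous Split Feasibility Problems}\label{sec:non}

We now add a right-hand side and consider
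\[
S_2(A,b):=\{x\in C: Ax+b\in Q\}.
\]
This is (SFP) for the sets $C\times\{1\}$ and $Q$ and the $m\times(n+1)$ matrix $(A,b)$. The two solution maps have the same moduli, and we apply the results above through this identification. In particular, $(A,b)\notin\mathcal D$ means that $b\in\inte(Q-AC)$. Every solvable instance belongs to $\mathcal P$, because its solutions $(x,1)$ are nonzero.

\begin{theorem}\label{thm:affine}
Let $C\subset\R^n$ and $Q\subset\R^m$ be nonempty closed convex sets, and let $R>0$. If $(A,b)$ is $\sigma$-spread, then for all $t>0$,
\begin{equation}\label{tail}
\PP\big(\ell_R(S_2;A,b)>t\big)\le\frac{32\,mnR\max\{1,R\}^2}{\sigma^2t^2}.
\end{equation}
In the other direction, suppose that $C\subset R\B$ is not a singleton and that $Q\ne\R^m$. If $(A,b)$ has a positive continuous density and $\PP(S_2(A,b)\ne\emptyset)>0$, then
\begin{equation}\label{universal}
\liminf_{t\to\infty}\,t^2\,\PP\big(\ell_R(S_2;A,b)>t\big)>0 .
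\end{equation}
\end{theorem}

\begin{remark}
For independent Gaussian entries and a problem as in the second assertion, the $p$-th moment of the modulus, $p>0$, is finite exactly when $p<2$. If $C$ is a singleton, or $Q=\R^m$, or the problem is almost surely unsolvable, then the modulus is almost surely zero. So these exclusions are necessary.
\end{remark}

The first example shows that \eqref{tail} is optimal, up to an absolute factor, for all $m$, $n$, $R$ and $\sigma$.

\begin{example}
Let $C=[0,R]^n$ and $Q=(-\infty,0]^m$. Since $Q$ is a cone, scaling the data reduces us to $\sigma=1$. Put $\eta=1/(4mn)$. Take independent entries, with those of $A$ uniform on $[-\eta,1-\eta]$ and those of $b$ uniform on $[-R-2+\eta,-R-1]\cup[0,\eta]$. Let $\theta=\max\{1,R\}/(2t)$, with $t$ so large that $\theta\max\{1,R\}\le\eta$.

For each $(i,k)$, consider the event that
\[
0<\alpha:=-a_{ik}<\theta,\qquad R/2<s:=b_i/\alpha<R,
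\]
all other entries of $A$ are positive, and all other entries of $b$ are negative. These $mn$ events are disjoint. Each has probability $(1-\eta)^{mn+m-2}R\theta^2/4\ge R\theta^2/8$.

On such an event, $se_k$ is a solution, and row $i$ forces $x_k\ge-b_i/a_{ik}$. Increasing $b_i$ or $a_{ik}$ and using \eqref{lower}, we see that the modulus at $se_k$ is at least $\max\{1,s\}/\alpha>t$. Hence
\[
\PP\big(\ell_R(S_2;A,b)>t\big)\ge\frac{mnR\max\{1,R\}^2}{32\,t^2}.
\]
\end{example}

The second example shows that noise in $b$ cannot replace noise in $A$. The use of nested polygons comes from~\cite{BDLM}.

\begin{example}\label{ex:rhs}
Put $r_5=1$ and $r_{N+1}=r_N\cos(2\pi/N)$, so that $\inf_Nr_N>0$. For $N=5,6,\dots$ in turn, list the vertices of a regular $N$-gon in $\R^2$ with center $0$ and circumradius $r_N$. This gives a sequence $z_1,z_2,\dots$. If $z_k$ belongs to the $N$-gon, put
\[
w_k=z_k/r_N,\qquad d_k=r_N\big(1-\cos(2\pi/N)\big).
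\]
Then $\langle w_k,z_\nu\rangle\le r_N-d_k$ for all $\nu>k$. The $N$-gon contributes an amount of order $1/N$ to $\sum_kd_k$, so this series diverges.

Let $h_1=1$ and $h_{k+1}=d_kh_k/2$, and let $C\subset\R^3$ be the closed convex hull of the points $(z_k,h_k)$. Checking the generators shows that
\[
\langle w_k,z\rangle\le r_N-d_k+h/h_k\qquad\text{for all }(z,h)\in C.
\]
So every point of $C$ with $h\le h_{k+1}$ is at distance at least $d_k/3$ from $(z_k,h_k)$.

Take $A=(0,0,1)$ and $Q=(-\infty,0]$. Then $d_H(S_2(A,-h_k),S_2(A,-h_{k+1}))\ge d_k/3$. Every $b<0$ lies in $\inte(Q-AC)$, so Lemma~\ref{lem:sigma}(d) gives
\[
\int_{-1}^0\ell_1(S_2;A,b)\,db\ge\frac13\sum_kd_k=\infty .
\]
\end{example}

\noindent\textbf{Proof of Theorem~\ref{thm:affine}.}
(\emph{Upper bound}) Use the notation of Lemma~\ref{lem:cap} with $j=n+1$ and $X=(C\cap R\B)\times\{1\}$. Let $\Omega$ be the maximum of the $2mn$ variables $\omega_k$ obtained from all choices of $(i,\varepsilon,k)$. With $d=2R$, the lemma gives
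\[
\PP(\Omega>t)\le\frac{32\,mnR}{\sigma^2t^2}.
\]

Almost surely, $(A,b)\notin\Sigma$ and none of the $2m$ numbers $\delta$ vanishes. Let $x\in S_2(A,b)\cap R\B$. Then $(A,b)\notin\mathcal D$, so Lemma~\ref{lem:kappa} applies at $(x,1)$. Given an admissible pair with $v\ne0$, choose $i$ and $\varepsilon$ with $\varepsilon v_i=\|v\|$. By \eqref{basic},
\[
\tau\|v\|\le\|x-x'\|\qquad\text{for all }\tau\ge0\text{ and }x'\in S_2(A,b+\varepsilon\tau e_i)\cap R\B .
\]
Hence $0<\delta<\infty$, and the right-hand side is at most $\delta\Omega$. Taking the supremum over $\tau$ gives $\|v\|\le\Omega$. By Lemma~\ref{lem:kappa}, $\ell_R(S_2;A,b)\le\max\{1,R\}\,\Omega$. This proves \eqref{tail}.

\smallskip
(\emph{Lower bound}) Since $\Sigma$ is null, some solvable instance lies outside $\mathcal D$. So there is a matrix $\bar A$ for which the convex set $D:=Q-\bar AC$ has interior points. Let $J$ be the set of indices $i$ with $Q+\R e_i\ne Q$. It is nonempty because $Q\ne\R^m$.

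\smallskip
{\sc Claim.} \emph{There are $i\in J$ and $b',b''\in\inte D$ with $b''-b'\in\R e_i$, and distinct points $x'\in S_2(\bar A,b')$ and $x''\in S_2(\bar A,b'')$.}

\smallskip
Suppose not. Taking $b'=b''$ shows that $S_2(\bar A,\cdot)$ is single-valued on $\inte D$. It is constant there along the directions $e_i$ with $i\in J$ by assumption, and along the other coordinate directions by the definition of $J$. As $\inte D$ is open and connected, the map has one value $\{x^0\}$ on it.

Take any $x\in C$, any $b^1\in Q-\bar Ax$ and any $b^0\in\inte D$. Then $(b^0+b^1)/2\in\inte D$, and $(x^0+x)/2$ is a solution for this right-hand side. So $x=x^0$, and $C$ is a singleton. This contradiction proves the claim.

\smallskip
After exchanging the two points if necessary, choose $k$ and $s_1,s_2$ with $x'_k<s_1<s_2<x''_k$. Since $i\in J$, there is a sign $\varepsilon$ such that $\varepsilon e_i$ is not a recession direction of $Q$. Write the data as $(\xi,\alpha,\beta)$, where $\alpha=\varepsilon a_{ik}$, $\beta=\varepsilon b_i$, and $\xi$ collects the other entries. Let $(A^0,b^0)$ be the data $(\xi,0,0)$, and put
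\[
Z_\xi:=\{(x_k,y): x\in C,\ y\in\R,\ A^0x+b^0+\varepsilon ye_i\in Q\}.
\]
This set is closed and convex. Its second coordinate is bounded above, because $C$ is bounded and $\varepsilon e_i$ is not a recession direction. A number $s$ is the $k$-th coordinate of a solution exactly when $(s,\alpha s+\beta)\in Z_\xi$.

The instances $(\bar A,b')$ and $(\bar A,b'')$ have the same component $\bar\xi$. By Lemma~\ref{lem:sigma}(b) and Theorem~\ref{thm:hxy}, solutions near $x'$ and $x''$ persist when $\xi$ ranges over a small ball $W$ around $\bar\xi$. So for $\xi\in W$, the function
\[
f(s):=\max\{y:(s,y)\in Z_\xi\}
\]
is finite and concave on a neighborhood of $[s_1,s_2]$. In particular, it is Lipschitz on $[s_1,s_2]$.

Fix $\xi\in W$ and $t\ge1$. Let $s\in(s_1,s_2)$ be a point where $f$ is differentiable, and suppose that
\begin{equation}\label{tangent}
0<\alpha-f'(s)<1/t,\qquad\beta=f(s)-\alpha s .
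\end{equation}
Then there is a solution $x$ with $x_k=s$. If $\beta$ is increased by $\tau>0$, the $k$-th coordinate $s'$ of any new solution satisfies
\[
\alpha s'+\beta+\tau\le f(s)+f'(s)(s'-s),\qquad\text{that is,}\qquad \tau\le(\alpha-f'(s))(s-s').
\]
By \eqref{lower}, the modulus at $x$ exceeds $t$.

For fixed $\alpha$, the Lipschitz function $s\mapsto f(s)-\alpha s$ is injective on the set where $f'(s)<\alpha$. By a change of variables, the pairs $(\alpha,\beta)$ obtained from \eqref{tangent} fill a set of area
\[
\int_{s_1}^{s_2}\int_{f'(s)}^{f'(s)+1/t}(\alpha-f'(s))\,d\alpha\,ds=\frac{s_2-s_1}{2t^2}.
\]
For all $t\ge1$ this set lies in a compact region that depends only on $\xi$. On that region, the density of the data is at least some $c(\xi)>0$. Fatou's lemma for the integral over $\xi\in W$ gives \eqref{universal}. (If $m=n=1$, there is no variable $\xi$ and this last step is not needed.) \hfill$\Box$

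\section{Split Equality Problems}\label{sec:sep}

Besides the solution map $S$ of (SEP), consider its nonhomogeneous version
\[
S_3(A,B,c):=\{(x,y)\in C\times Q: Ax-By=c\},\qquad c\in\R^l .
\]

\begin{theorem}\label{thm:sep}
Let $C\subset\R^n$ and $Q\subset\R^m$ be nonempty closed convex sets, and let $R>0$. If the $l\times(n+m)$ matrix $(A,B)$ is $\sigma$-spread, then
\[
\E\,\ell_R(S;A,B)\le\frac{110\,l(n+m)R}{\sigma}.
\]
If also $C\times Q\subset R\B$, then for all fixed matrices $M$ and $M'$,
\[
\E\,d_H\big(S(A,B),S(A+M,B+M')\big)\le\frac{118\,l(n+m)R}{\sigma}\big(\|M\|_1+\|M'\|_1\big).
\]
For arbitrary $C$ and $Q$ as above, if $(A,B,c)$ is $\sigma$-spread, then
\[
\PP\big(\ell_R(S_3;A,B,c)>t\big)\le\frac{32\,l(n+m)R\max\{1,R\}^2}{\sigma^2t^2}\qquad\text{for all }t>0 .
\]
\end{theorem}

As for (SFP), the first assertion cannot be strengthened to any higher integrability.

\begin{example}
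Take $C$ and $A=(-\alpha,\ \beta)$ from Example~\ref{ex:orlicz}. Let $Q=[0,1]$ and $B=(-\gamma)$, with $\gamma$ independent and uniform on $(1,2)$. A point $x\in C$ extends to a solution $(x,y)$ exactly when $\beta x_2\le\alpha x_1$. So the argument of that example again gives $\ell_1(S;A,B)\ge\phi(\alpha)/2$.
\end{example}

\noindent\textbf{Proof of Theorem~\ref{thm:sep}.}
The set $S(A,B)$ is the solution set of (SFP) for the sets $C\times Q\subset\R^{n+m}$ and $\{0\}\subset\R^l$ and the matrix $(A,-B)$. Likewise, $S_3(A,B,c)$ is the solution set of the nonhomogeneous problem with $b=-c$. These sign changes preserve $\|\cdot\|_1$ and the property of being $\sigma$-spread. The assertions follow from Theorems~\ref{thm:main} and~\ref{thm:affine}. \hfill$\Box$

\section{Conclusion}\label{sec:con}

For arbitrary closed convex sets, the Lipschitz modulus of (SFP) and (SEP) over a bounded set of solutions is integrable with respect to the matrices. For bounded problems, the solution sets are Lipschitz in the mean. Integrability cannot be improved under matrix perturbations, and it can fail under right-hand side perturbations. When both are present, the tail has the exact order $t^{-2}$ for Gaussian data and nontrivial bounded problems. The dependence on all parameters in \eqref{tail} is optimal. We do not know whether the factor $mn$ in \eqref{mean} and \eqref{meanlip} can be reduced.

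\end{document}
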